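# How many features does replicability analysis of many studies require? Sharp thresholds with and without Markov dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicability analysis of $n$ studies tests, for each of $m$ features, the composite null hypothesis that at least one study has no signal. The oracle procedure uses the law of $2^n$ hidden configurations, and this exponential cost is usually treated as a computational problem. We ask how many features are needed to match the oracle when computation is free. Under a hidden Markov model (HMM), the threshold is $m=4^{n+o(n)}$, for every fixed signal strength and however weak the dependence is required to be. The pairwise Markov property, which makes every pair of studies a four-state HMM, does not lower it. Below the threshold, every procedure controlling the false discovery rate (FDR) does essentially no better than a coin toss on some chain where the oracle has power tending to one. Independent features behave very differently: oracle power is attainable if and only if $\log m/\sqrt n\to\infty$. In the critical window we obtain the exact limit of the minimax regret.

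**Keywords:** composite null hypotheses, empirical Bayes, false discovery rate, hidden Markov model, minimax regret, replicability

## 1 Introduction

A feature is replicable across $n$ studies if it carries a signal in all of them. The corresponding null hypothesis consists of $2^n-1$ configurations, some of which differ from the alternative in a single study. Powerful tests therefore use the other features to learn which null configurations actually occur.

Heller and Yekutieli (2014) estimate the probabilities of all configurations by empirical Bayes. Amar et al. (2016) note that such estimates may be inaccurate unless $m\gg2^n$, and handle dozens of studies by pruning configurations or clustering studies. Wang et al. (2022) avoid the full model by filtering. Liu and Lin (2026) estimate the type I error of the maximum $p$-value directly and prove minimax properties of their estimator. For dependent features, Sun and Cai (2009) and Abraham et al. (2022) develop oracle theory for a two-state HMM, and Wang and Zhu (2019) treat two studies. The asymptotic theory in this literature keeps $n$ fixed.

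Our starting point is the CoHiM procedure of Lyu, Zhang and Cao (2024). They assume a *pairwise Markov property* and replace the $2^n$-state HMM with $n(n-1)/2$ four-state models, at quadratic computational cost. This raises a statistical question that, to our knowledge, has not been asked. How large must $m$ be before the power of the full $n$-study oracle can be recovered, and does the pairwise Markov property reduce that number?

We give three results. First, $4^{n+o(n)}$ features suffice, even when the non-null densities are unknown and differ across studies. Second, the base $4$ is sharp. It remains so if the densities are known, every set of $o(\sqrt n)$ studies is Markov on its own, and the chain forgets its state with probability $0.99$ at each step. Third, for independent features the threshold falls to the scale $\log m\asymp\sqrt n$, where the minimax regret converges to an explicit Gaussian curve. The third result shows that counting parameters does not explain the second, since the independent model has $2^n-1$ parameters. Table 1 summarizes the thresholds.

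**Table 1.** Number of features required as $n\to\infty$.

| Features | Task | Threshold | Reference |
|---|---|---|---|
| Independent, bit-flip noise | Estimate the probability of one configuration | $\exp\{\Theta(n^{1/3})\}$ | De et al. (2017), Polyanskiy et al. (2017) |
| Independent | Attain oracle power | $\log m/\sqrt n\to\infty$ | Theorem 3.3 |
| Markov, with or without the pairwise property | Attain oracle power | $4^{n+o(n)}$ | Theorems 3.1 and 3.2 |

The closest results for growing $n$ are those on population recovery in the first row. They concern estimating a proportion, whereas we must locate the replicable features. Our function $h$ below adapts their use of generating functions on a short arc. Estimating the loss of a sliding-window rule from noisy data follows Weissman et al. (2005). We also use soft covering (Wyner, 1975; Han and Verdú, 1993), random-subset alternatives as in Addario-Berry et al. (2010), and a variant of the dual polynomial of Špalek (2008). Short windows and hidden parities appear in the work of Sharan et al. (2018) on HMM prediction, whose sample-size lower bounds rest on computational assumptions. Ours apply to all procedures.

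## 2 Methodology

### 2.1 Problem setup

Let $\theta_j=(\theta_{1j},\ldots,\theta_{nj})\in\{0,1\}^n$ be the hidden state of feature $j$, and let $y_j\in[0,1]^n$ be its vector of $p$-values. Given the states, all $y_{ij}$ are independent, with density $1-\theta_{ij}+\theta_{ij}f_i$. The sequence $(\theta_j)$ is a stationary Markov chain with transition matrix $A=(a_{ss'})$ and stationary distribution $\pi$. Write $\eta_j=\prod_i\theta_{ij}$ and $\mathbf 1=(1,\ldots,1)$. We test
$$H_{0j}:\ \eta_j=0,\qquad j=1,\ldots,m.$$

For a possibly randomized procedure, let $T$ and $V$ count the true and false discoveries, and let $R=T+V$. Define $\mathrm{FDP}=V/(R\vee1)$, $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$ and $\mathrm{Power}=\mathbb ET/\{m\pi(\mathbf 1)\}$.

The oracle knows the model and computes the replicability local index of significance,
$$\mathrm{rLIS}_j=\mathbb P(\eta_j=0\mid y_1,\ldots,y_m).$$
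At level $q$ it rejects as many of the smallest values as possible while keeping their average at most $q$. It thus satisfies $\mathbb EV\le q\,\mathbb ER$. Let $T^{\rm or}_q$ be its number of true discoveries.

All limits are as $n\to\infty$ with $m=m_n$ and fixed $q\in(0,1)$. A sequence of procedures **attains oracle power** over a class $\mathcal M_n$ if
$$\limsup_n\sup_{\mathcal M_n}\mathrm{FDR}\le q,\qquad \limsup_n\sup_{\mathcal M_n}\frac{\mathbb ET^{\rm or}_{q'}-\mathbb ET}{m}\le0\quad\text{for every }q'\in(0,q).$$

### 2.2 Estimation and testing procedure

The procedure uses working densities $\tilde f_i$. If the $f_i$ are known, set $\tilde f_i=f_i$ and $m_0=0$. Otherwise estimate them from the first $m_0=\lfloor m/n\rfloor$ features, as in Appendix A. Put
$$\tilde\gamma_i=\int_0^{1/2}\tilde f_i-\frac12,\qquad x_i(y)=1-\frac{I(y\le1/2)-1/2}{\tilde\gamma_i}. \tag{2.1}$$
Under the working model, $x_i(y_{ij})$ has conditional mean $1-\theta_{ij}$.

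Let $\sigma$ be the uniform probability measure on the unit circle, and let $J$ be its arc $\{|\zeta-1|\le n^{-1/3}\}$. Define
$$\Omega(\zeta)=\frac1n\exp\left\{\frac{\log n}{\sigma(J)}\int_J\frac{\xi+\zeta}{\xi-\zeta}\,d\sigma(\xi)\right\},\qquad|\zeta|<1.$$
Using the boundary values of $\Omega$, set
$$h(y_j)=\operatorname{Re}\int_J\Omega(\zeta)\prod_{i=1}^n\{1+(\zeta-1)x_i(y_{ij})\}\,d\sigma(\zeta).$$
This is a nearly unbiased estimator of $\eta_j$.

A *rule of radius $w$* is a $[0,1]$-valued function $\varphi$ of $2w+1$ consecutive vectors. Write $\varphi_j=\varphi(y_{j-w},\ldots,y_{j+w})$ for $m_0+w<j\le m-w$, and $\varphi_j=0$ otherwise. Let $\bar\varphi_j$ be obtained from $\varphi_j$ by integrating its central argument against $\prod_i\tilde f_i$. Define
$$R_m(\varphi)=\frac1m\sum_j\varphi_j,\qquad T_m(\varphi)=\frac1m\sum_j\eta_j\varphi_j,\qquad \widehat T_m(\varphi)=\frac1m\sum_jh(y_j)\bar\varphi_j .$$

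**Algorithm 1.**

1. **Input:** the $p$-values, the level $q$, and a finite family $\mathcal F$ of rules, which may depend on the $\tilde f_i$.
2. Find $\widehat\varphi$ in the convex hull of $\mathcal F$ that maximizes $\widehat T_m(\varphi)$ subject to $\widehat T_m(\varphi)\ge(1-q)R_m(\varphi)+5/n$.
3. **Output:** reject the $H_{0j}$ independently with probabilities $\widehat\varphi_j$. Reject nothing if step 2 is infeasible or an estimate is undefined.

### 2.3 Two families of rules

The family $\mathcal F_{\rm HMM}$ has radius $n$. A member is specified by $\lambda\in\{0,1/n,\ldots,1\}$, an initial distribution and a transition matrix, with all probabilities multiples of $4^{-n}$. Using these and the $\tilde f_i$, it rejects when the posterior null probability of the central feature, given the window, is at most $\lambda$. It accepts on windows of density zero.

The family $\mathcal F_{\rm ind}$ has radius $0$ and uses a known common density $f$. Identify a configuration with its set $S$ of null studies. Put
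$$\chi^2=\int_0^1\frac1f-1,\qquad\Lambda_S(y)=\prod_{i\in S}\frac1{f(y_i)},\qquad Z(y)=\frac1{\chi\sqrt n}\sum_{i=1}^n\left\{\frac1{f(y_i)}-1\right\}.$$
The members are
$$\varphi(y)=I\Big[\sum_a\{\lambda-I(S_a\ne\emptyset)\}\Lambda_{S_a}(y)>0\Big]\,I\{Z(y)\le z\}, \tag{2.2}$$
where $(S_a)$ is a list of at most $\lceil m\exp(-n^{2/5})\rceil$ sets, $\lambda\in\{0,1/n,\ldots,1\}$ and $z\in n^{-1}\mathbb Z\cap[-n,n]$.

## 3 Theory

### 3.1 Notations and conditions

For $\lambda\in[0,1]$, the *utility* of a procedure is $\mathbb E\{\lambda T-(1-\lambda)V\}/m$. Its largest possible value is
$$U^*_\lambda=\frac1m\sum_j\mathbb E(\lambda-\mathrm{rLIS}_j)_+ .$$
The shortfall from $U_\lambda^*$ is the *regret*, that is, the excess weighted classification risk. For a fixed rule applied to a stationary window, write $t(\varphi)=\mathbb E(\eta_j\varphi_j)$, $v(\varphi)=\mathbb E\{(1-\eta_j)\varphi_j\}$ and $U_\lambda(\varphi)=\lambda t(\varphi)-(1-\lambda)v(\varphi)$. Let
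$$\epsilon(\mathcal F)=\sup_{\lambda\in[0,1]}\Big\{U^*_\lambda-\max_{\varphi\in\mathcal F}U_\lambda(\varphi)\Big\}_+,\qquad\Delta=\sum_i\|\tilde f_i-f_i\|_1 .$$

Fix constants $\gamma>0$, $\Gamma<\infty$ and $\varepsilon_0\in(0,1)$.

**(C1)** Each $f_i$ is non-increasing, with $\gamma_i:=\int_0^{1/2}f_i-1/2\ge\gamma$, $\int f_i^2\le\Gamma$ and $\int1/f_i\le\Gamma$.

**(C2)** There is a probability vector $\nu$ such that $a_{ss'}\ge\varepsilon_0\nu(s')$ for all $s,s'$.

**(C3)** For every set of at most $d$ studies, the transition law of their next states depends only on their own current states. In addition, $|\mathrm{cov}(\theta_{i1},\theta_{i2})|\ge n^{-2}$ for every $i$.

Condition (C1) covers one-sided normal tests with means bounded away from zero and infinity. Condition (C2) says that at each step, with probability $\varepsilon_0$, the chain *regenerates* by drawing a fresh state from $\nu$. Values of $\varepsilon_0$ near one allow only weak dependence. For $d=2$ and $n\ge3$, the first part of (C3) is the pairwise Markov property of Lyu et al. (2024), and larger $d$ gives a stronger assumption. The second part makes the $f_i$ estimable.

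### 3.2 Asymptotic FDR control and oracle power

**Proposition 3.1.** *Assume (C1), $w\le n$, $\log m\ge n^{2/5}$, $\log|\mathcal F|\le n^2m\exp(-n^{2/5})$ and $\mathbb P(\Delta\le m^{-1/10})\to1$. Here and below, convergence is uniform over the class of models.*

*(a) With probability tending to one, $|\widehat T_m-T_m|\le3/n$ on the convex hull of $\mathcal F$, and Algorithm 1 has $\mathrm{FDP}\le q$.*

*(b) If also (C2) holds and $\epsilon(\mathcal F)\to0$ on the event $\{\Delta\le m^{-1/10}\}$, then Algorithm 1 attains oracle power.*

**Theorem 3.1.** *Let $m\ge4^n\exp(n^{2/5})$ and $d\ge1$. Algorithm 1 with $\mathcal F_{\rm HMM}$ attains oracle power over all $(A,f_1,\ldots,f_n)$ satisfying (C1)–(C3), and $\mathbb P(\mathrm{FDP}>q)\to0$ uniformly. If the $f_i$ are known, (C3) can be dropped.*

### 3.3 Sharpness under the pairwise Markov property

**Theorem 3.2.** *Let $m\to\infty$, $\limsup m^{1/n}<4$ and $2\le d=o(\sqrt n)$. Fix any densities satisfying (C1), and let $\mathcal M_n$ consist of the chains satisfying (C2) and (C3). Consider any procedures, possibly using the true $f_i$, with $\limsup_n\sup_{\mathcal M_n}\mathrm{FDR}\le q$. For every $p\in(0,1-q)$ there is a sequence of chains in $\mathcal M_n$ along which:*

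*(i) $\pi(\mathbf 1)$ has a positive limit, and the oracle has power tending to one at every fixed level;*

*(ii) the given procedures have $\limsup\mathrm{Power}\le q/(1-p)$;*

*(iii) their power tends to zero if they also satisfy $\sup_{\mathcal M_n}\mathbb P(\mathrm{FDP}>q)\to0$.*

The number $p$ may be arbitrarily small. For comparison, rejecting all hypotheses with probability $q$, without looking at the data, controls the FDR and has power $q$.

The proof uses a chain that repeats one state long enough for it to be decoded, and then repeats an entry of a codebook attached to that state. The index of the entry determines whether the next feature is replicable or fails in exactly one study. The oracle can look the entry up. There are nearly $4^n$ entries in total, so a data-driven procedure almost never sees the same one twice.

### 3.4 Independent features

Now let the $\theta_j$ be independent with arbitrary distribution $\pi$, and let all studies share a fixed, known density $f$ satisfying (C1). Put $D=-\int_0^1\log f\in(0,\infty)$. With $\Phi$ the standard normal distribution function, define
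$$\varrho_\lambda(\mu)=\inf_{z\in\mathbb R}\max\{\lambda\Phi(-z),\ (1-\lambda)\Phi(z-\mu)\}.$$
This function decreases continuously from $\lambda(1-\lambda)$ at $\mu=0$ to $0$ at $\mu=\infty$.

**Theorem 3.3.** *(a) If $\log m/\sqrt n\to\tau\in[0,\infty]$ and $\lambda\in(0,1)$, then*
$$\inf_{\rm procedures}\ \sup_\pi\left[U^*_\lambda-\frac{\mathbb E\{\lambda T-(1-\lambda)V\}}m\right]\longrightarrow\varrho_\lambda\!\left(\frac{\tau\chi}{D}\right).$$

*(b) Oracle power is attainable over all $\pi$ if and only if $\log m/\sqrt n\to\infty$. In that case Algorithm 1 with $\mathcal F_{\rm ind}$ attains it.*

Taking $\lambda=1/2$, the minimax excess misclassification rate tends to $\Phi\{-\tau\chi/(2D)\}$. For one-sided normal tests with mean $\mu_0$, we have $\chi/D=2(e^{\mu_0^2}-1)^{1/2}/\mu_0^2$.

The two constants have separate roles. The $p$-value distribution generated by configurations with at most $k$ null studies can be approximated using about $e^{kD}$ of them, so it is learnable up to $k\approx(\log m)/D$. Beyond that size, the best available statistic in the worst case is $Z$, whose mean shifts by $k\chi/\sqrt n$.

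## 4 Concluding remarks

With $m$ independent features, oracle power is uniformly attainable for $o(\log^2m)$ studies. Under Markov dependence the limit is about $\log_4m$ studies. Assuming that small groups of studies are Markov reduces the cost of fitting those groups, but leaves this limit unchanged.

These are worst-case asymptotic statements. The chains in Theorem 3.2 are artificial, and their limiting proportion of replicable features is positive but can be very small. The theorem shows that further structure is needed for a guarantee, not that pairwise methods fail on typical genomic data. Algorithm 1 searches very large families and is not proposed for practical use, so we report no numerical experiments. Efficient procedures at the $\sqrt n$ threshold, the case $d\gtrsim\sqrt n$, and densities with $\int1/f=\infty$ remain open.

## Appendix A. Estimation process

From the first $m_0$ features, compute the sample mean $\widehat\mu_i$ and the lag-one and lag-two autocovariances $\widehat c_{i1},\widehat c_{i2}$ of $I(y_{ij}\le1/2)-1/2$. Let $\widehat g_i$ be the histogram density of these $p$-values with $\lceil m_0^{1/4}\rceil$ equal bins. Define $\tilde f_i$ by normalizing the positive part of
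$$1+\left(1+\frac{\widehat c_{i1}^{\,2}}{\widehat c_{i2}\widehat\mu_i^2}\right)(\widehat g_i-1).$$

**Lemma A.1.** *Under (C1)–(C3), if $\log m\ge n^{2/5}$, then $\mathbb P(\Delta\le m^{-1/10})\to1$ uniformly.*

## Appendix B. Proof of main results

We extend the chain to all integer times. Under (C2), two $[0,1]$-valued functions of segments $k$ steps apart have covariance at most $(1-\varepsilon_0)^k$ in absolute value, because a regeneration between them makes them independent.

### B.1 Proof of Proposition 3.1

**Lemma B.1.** *If every $\tilde\gamma_i\ge\gamma/2$, then $|h|\le B_n:=\exp(4n^{1/3}\log n+n^{1/3}/\gamma^2)$. For fixed working densities, $|\mathbb E\{h(y_j)\mid\theta_j\}-\eta_j|\le1/n+B_n\Delta$.*

**Step 1. Uniform estimation.** Condition on all states and the first $m_0$ vectors, with $\Delta\le m^{-1/10}$. For large $n$, Lemma B.1 applies and $(B_n+1)\Delta\le1/n$.

The variable $\bar\varphi_j$ is independent of $y_j$. If $\eta_j=1$, its mean differs from that of $\varphi_j$ by at most $\Delta$. Hence $\widehat T_m(\varphi)-T_m(\varphi)$ has mean at most $2/n$ in absolute value.

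Changing one vector changes this difference by at most $2(2w+1)(B_n+1)/m$. By the bounded differences inequality,
$$\mathbb P\Big(\max_{\mathcal F}|\widehat T_m-T_m|>\frac3n\Big)\le2|\mathcal F|\exp\left\{-\frac{m}{2n^2(2w+1)^2(B_n+1)^2}\right\}\to0,$$
because $\log B_n=o(n^{2/5})$. The bound extends to the convex hull by linearity.

**Step 2. FDP control.** By Hoeffding's inequality, $T/m$ and $R/m$ are within $1/n$ of $T_m(\widehat\varphi)$ and $R_m(\widehat\varphi)$ with probability tending to one. In the feasible case,
$$T/m\ge\widehat T_m(\widehat\varphi)-4/n\ge(1-q)R_m(\widehat\varphi)+1/n\ge(1-q)R/m .$$
This proves (a).

**Step 3. Power.** Let $t^*$ and $v^*$ be the values of $\mathbb ET/m$ and $\mathbb EV/m$ for the oracle at level $q'$. Then $\lambda t^*-(1-\lambda)v^*\le U^*_\lambda$ for all $\lambda$. Apply the minimax theorem to
$$\lambda\{t(\varphi)-t^*\}-(1-\lambda)\{v(\varphi)-v^*\}.$$
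It gives $\varphi^*$ in the convex hull with $t(\varphi^*)\ge t^*-\epsilon(\mathcal F)$ and $v(\varphi^*)\le v^*+\epsilon(\mathcal F)$.

This rule depends on the data only through the first $m_0$ features. From the next regeneration onward, the process can be coupled with an independent stationary copy. The covariance bound then gives
$$T_m(\varphi^*)=t(\varphi^*)+o_p(1),\qquad R_m(\varphi^*)=t(\varphi^*)+v(\varphi^*)+o_p(1).$$
Since $v^*\le q'(t^*+v^*)$,
$$\widehat T_m(\varphi^*)-(1-q)R_m(\varphi^*)\ge(q-q')t^*-o_p(1).$$
Fix $c>0$. If $t^*\ge c$, then $\varphi^*$ is feasible with probability tending to one, so $T/m\ge t^*-o_p(1)$. If $t^*<c$, the shortfall is below $c$. This proves (b). ∎

### B.2 Proof of Theorem 3.1

**Lemma B.2.** *Under (C2), for $w<j\le m-w$,*
$$\mathbb E\,|\mathrm{rLIS}_j-\mathbb P(\eta_j=0\mid y_{j-w},\ldots,y_{j+w})|\le\{n(1-\varepsilon_0)^{w+1}\}^{1/2}.$$

We have $\log|\mathcal F_{\rm HMM}|=O(n4^n)$. By Lemma A.1 and Proposition 3.1, it remains to show that $\epsilon(\mathcal F_{\rm HMM})\to0$.

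By Lemma B.2, the best rule of radius $n$ has utility at least $U^*_\lambda-o(1)$, uniformly in $\lambda$. Round $\pi$ and each row of $A$ to probability vectors with entries in $4^{-n}\mathbb Z$, with $\ell_1$ error at most $2^{-n}$ each. Replace $f_i$ by $\tilde f_i$. The joint law of the states and $p$-values in a window changes by at most $(2n+1)(2^{-n}+\Delta)$ in $L_1$.

The optimal rule for this model, with $\lambda$ rounded to the grid, belongs to $\mathcal F_{\rm HMM}$. It loses at most $2(2n+1)(2^{-n}+\Delta)+2/n=o(1)$ against the best rule of radius $n$. ∎

### B.3 Proof of Theorem 3.2

**Lemma B.3.** *If $d=o(\sqrt n)$, there are exchangeable distributions $Q_0,Q_1$ on $\{0,1\}^n$ with identical marginals on every $d$ coordinates, such that $Q_1(\mathbf 1)\to1$, $Q_0(\mathbf 1)=0$ and $Q_0(\text{exactly one zero})\to1$.*

**Step 1. Construction.** Choose $r\in(0,1/4)$ so small that the binary entropy $\alpha$ of $2r$, in bits, satisfies $\alpha<1/2$ and $\limsup m^{1/n}<2^{2-3\alpha}$. Choose an integer $\ell$ with $\exp(-\ell\gamma^2/2)\le r/2$.

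Put $b=\lceil\sqrt n\rceil$, which exceeds $d$ for large $n$. Divide the studies into $2\ell$ *tag groups* of size $b$, one *flag group* of size $b$, and a *body* of size $N=n-(2\ell+1)b$. We use three objects.

- A set $\mathcal C\subset\{0,1\}^N$ with pairwise Hamming distances above $2rN$ and $|\mathcal C|\ge2^{(1-\alpha)N}$. A greedy choice works, since a ball of radius $2rN$ has at most $2^{\alpha N}$ points.
- A list $\mathcal V$ of at most $(2n)^d$ vectors in $\{0,1\}^N$ whose uniform distribution is uniform on every $d$ coordinates. To obtain it, evaluate all polynomials of degree below $d$ at $N$ points of the field with $2^{\lceil\log_2N\rceil}$ elements, and keep one bit of each value.
- A codebook $X:\mathcal C\times\{1,\ldots,K\}\to\{0,1\}^N$, where $K=\lfloor2^{(1-2\alpha)N}\rfloor$.

By the choice of $\alpha$,
$$m/(|\mathcal C|K)\to0. \tag{B.1}$$

A state has *stage* $u\in\{1,\ldots,2\ell\}$ if tag group $u$ is all zeros, the other tag groups are all ones, and the flag group has odd parity. Every other state has stage $0$.

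At each time, draw an independent *instruction*. It is *hold* with probability $1/n$, *reset* with probability $\varepsilon_0$, and otherwise uniform on $\{1,\ldots,2\ell,\textit{test}\}$. The instructions act as follows.

- *Hold* leaves the state unchanged.
- *Reset* draws a uniform state.
- *Test* draws the state from $Q_1$ if the current stage is $2\ell$, and from $Q_0$ otherwise.
- Instruction $u$ sets tag group $u$ to zeros and the other tag groups to ones. It updates the body and flag as described next.

For $u=1$, the new body is uniform on $\mathcal C$. For $u=\ell+1$, draw $a$ uniformly from $\{1,\ldots,K\}$ and $v$ uniformly from $\mathcal V$. If the current stage is $\ell$ and the current body $c$ lies in $\mathcal C$, the new body is $X(c,a)\oplus v$. Otherwise it is uniform. All other numbered instructions *copy* the body.

The new flag group is uniform given its parity. This parity is odd for $u=1$. For $u>1$, it is odd exactly when the current stage is $u-1$ and, if $u=\ell+1$, also $a\le pK$.

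Each $X$ defines a chain. We give $X$ independent uniform entries and write $\overline{\mathbb E}$ for expectation that also averages over $X$.

**Step 2. Properties of the chain.** Resets give (C2). Given the instruction, any $d$ coordinates split into some that are copied and others whose joint law does not depend on the current state. This follows from Lemma B.3, the choice of $\mathcal V$, and $b>d$. So the first part of (C3) holds.

The lag-one correlation of a coordinate equals the probability that it is copied, which is at least $1/n$. Its variance is at least $\varepsilon_0/4$. Hence the second part of (C3) holds for large $n$.

Let $E_j$ be the event that the instructions at times $j-2\ell,\ldots,j$ are $1,\ldots,2\ell,\textit{test}$. Its probability tends to
$$\omega=\{(1-\varepsilon_0)/(2\ell+1)\}^{2\ell+1}>0.$$
On $E_j$, the body equals a uniform $c\in\mathcal C$ for $\ell$ steps and then $X(c,a)\oplus v$ for $\ell$ steps. Finally $\theta_j\sim Q_\beta$, where $\beta=I(a\le pK)$.

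With probability $1-o(1)$, the times $j-2\ell,\ldots,j$ contain no hold, no reset producing $\mathbf 1$, and no reset or test producing a positive stage. In that case, $\eta_j=1$ requires a test from stage $2\ell$, and tracing the stages backward forces $E_j$. Thus, uniformly in $X$,
$$\mathbb P\{\eta_j\ne\beta I(E_j)\}\to0,\qquad\pi(\mathbf 1)\to p\omega. \tag{B.2}$$

**Step 3. The oracle succeeds.** Let $j>2\ell$, and use (2.1) with the true densities. The average of the $x_i$ over a tag group consistently estimates its fraction of zeros. With probability $1-o(1)$, these fractions are all near $0$ after a test and all near $1/2$ after a reset. They also identify each numbered instruction. So $E_j$ can be recognized with vanishing error probability.

On $E_j$, estimate each coordinate of the two repeated bodies by comparing the average of its $\ell$ values of $x_i$ with $1/2$. Given the states, the errors are independent, and each has probability at most $\exp(-\ell\gamma^2/2)\le r/2$. Both bodies are therefore recovered within distance $rN$ with probability $1-o(1)$.

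This identifies $c$. Given $X$, it also identifies $a$, unless some $X(c,a')\oplus v'$ with $a'\ne a$ and $v'\in\mathcal V$ lies within $2rN$ of the second body. Averaged over $X$, that event has probability at most
$$K|\mathcal V|2^{(\alpha-1)N}\le(2n)^d2^{-\alpha N}\to0.$$
By (B.2), the Bayes error $\mathbb E\min(\mathrm{rLIS}_j,1-\mathrm{rLIS}_j)$ tends to zero on average over $X$.

The oracle at level $q'$ rejects every feature with $\mathrm{rLIS}_j\le q'$, and
$$\mathbb P(\eta_j=1,\ \mathrm{rLIS}_j>q')\le\mathbb E\min(\mathrm{rLIS}_j,1-\mathrm{rLIS}_j)/q'. \tag{B.3}$$
So vanishing Bayes error gives oracle power tending to one.

**Step 4. Without $X$, the data do not reveal $\beta$.** Fix $j>2\ell$ and condition on $E_j$. Let $G$ be the number of consecutive numbered copy instructions after time $j$. It is bounded in probability. We discard the event, of probability $O(1/n)$, that the instruction at time $j+G+1$ is a hold. We now make two changes, each costing $o(1)$ in total variation for the joint law of $\beta$ and the data.

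First, let $\theta_j=\mathbf 1$ when $\beta=1$, and give $\theta_j$ a single uniformly placed zero when $\beta=0$. Lemma B.3 justifies this change. The states at times $j,\ldots,j+G$ now have stage $0$, so the law of the next state does not depend on them.

Consequently, all states outside $[j-2\ell,j+G]$ can be generated first, without reference to $(c,a,v)$. Starting from the last reset before time $1$, this consults at most $m+O(1)$ entries of $X$ on average. By (B.1), the independent uniform pair $(c,a)$ is among them with probability $o(1)$. Otherwise $X(c,a)$ is a fresh uniform vector. Our second change replaces $X(c,a)\oplus v$ with a uniform vector independent of everything else.

Given the instructions, $\beta$ now affects only two conditionally independent parts of the data.

The first part consists of the flag groups at times $j-\ell,\ldots,j-1$. Under even and odd parity, the $p$-values of one flag group have densities
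$$\prod_i\frac{1+f_i(y_i)}2\pm\prod_i\frac{1-f_i(y_i)}2 .$$
Their total variation distance is $\prod_i\frac12\|1-f_i\|_1\le\{1-(1+\Gamma)^{-1}\}^b$. Here we used $\int\min(1,f_i)\ge(1+\Gamma)^{-1}$, which follows from Jensen's inequality.

The second part is the possible zero, placed in a uniform study and observed at most $G+1$ times. The chi-squared divergence of this mixture from the law without a zero is at most $\Gamma^{G+1}/n$.

Both contributions vanish. Thus, for any rejection indicator $\delta_j$, uniformly in $j>2\ell$,
$$\overline{\mathbb E}\{\delta_j\beta I(E_j)\}=p\,\overline{\mathbb E}\{\delta_jI(E_j)\}+o(1). \tag{B.4}$$

**Step 5. Conclusion.** Let $R_E$ and $V_E$ count the rejections and false rejections at indices where $E_j$ occurs. By (B.2) and (B.4),
$$\overline{\mathbb E}T=p\,\overline{\mathbb E}R_E+o(m),\qquad\overline{\mathbb E}V_E=(1-p)\overline{\mathbb E}R_E+o(m).$$
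Let $M$ count the indices where $E_j$ occurs or $\eta_j=1$. The indicators of the $E_j$ are $2\ell$-dependent, so (B.2) gives $M/m\to\omega$ in probability. Since $V_E+T\le M$, we have $\mathrm{FDP}\ge V_E/(M\vee1)$. Therefore
$$q+o(1)\ge\frac{\overline{\mathbb E}V_E}{m\omega}=(1-p)\frac{\overline{\mathbb E}T}{mp\omega}+o(1).$$
This is (ii) on average over $X$.

Under the assumption in (iii),
$$(1-q)\overline{\mathbb E}R-o(m)\le\overline{\mathbb E}T\le p\,\overline{\mathbb E}R+o(m).$$
As $p<1-q$, this forces $\overline{\mathbb E}T=o(m)$.

Finally, by Step 3 and Markov's inequality, the Bayes error averaged over $j$ is $o(1)$ on a set of codebooks of probability $1-o(1)$. That set contains a codebook for which the power of the given procedure is at most its average plus $o(1)$. This codebook satisfies (i)–(iii). ∎

### B.4 Proof of Theorem 3.3

Let $P_S$ be the law of a vector with null set $S$, and let $\pi_S$ be the probability of that configuration. Then $\Lambda_S=dP_S/dP_\emptyset$.

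**Step 1. Approximation by short lists.** Suppose $\tau>0$. Fix $z\in\mathbb R$ and $0<\kappa<\tau/D$. Put $k=\lfloor\kappa\sqrt n\rfloor$, $K=\lceil m\exp(-n^{2/5})\rceil$ and
$$g=\sum_{|S|\le k}\pi_S\{\lambda-I(S\ne\emptyset)\}\Lambda_S .$$
The omitted terms are non-positive, so $U^*_\lambda\le\int g_+\,dP_\emptyset$.

Draw $K$ sets independently from $\pi$, and define $\widehat g$ by replacing $\pi$ with their empirical distribution. Split each $\Lambda_S$ at $K/n$. The lower part has second moment at most $K/n$ under $P_\emptyset$. Hence
$$\mathbb E\|\widehat g-g\|_{L_1(P_\emptyset)}\le n^{-1/2}+2\max_{|S|\le k}P_S(\Lambda_S>K/n).$$
Under $P_S$, $\log\Lambda_S$ is a sum of $|S|$ independent copies of an integrable variable with mean $D$. The maximum of the first $k$ partial sums is $kD+o_p(k)$, whereas $\log(K/n)/\sqrt n\to\tau>\kappa D$. The bound therefore tends to zero. Fix a list attaining it.

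Under $P_\emptyset$, $Z$ converges in law to $N(0,1)$. If $|S|=k$, the null coordinates add $\kappa\chi+o_p(1)$ by the law of large numbers, so the limit is $N(\kappa\chi,1)$. Enlarging $S$ increases $Z$ stochastically, because $f$ is non-increasing.

Consider $\varphi=I(\widehat g>0)I(Z\le z)$, which has the form (2.2). Since $g\le\lambda\pi_\emptyset$,
$$
\begin{aligned}
U^*_\lambda-U_\lambda(\varphi)&\le\|\widehat g-g\|_{L_1(P_\emptyset)}+\lambda\pi_\emptyset P_\emptyset(Z>z)+(1-\lambda)\sum_{|S|>k}\pi_SP_S(Z\le z)\\
&\le\max\{\lambda\Phi(-z),(1-\lambda)\Phi(z-\kappa\chi)\}+o(1).
\end{aligned}\tag{B.5}
$$
This is uniform in $\pi$ and $\lambda$. Rounding $\lambda$ and $z$ to their grids costs $o(1)$.

**Step 2. Upper bounds.** We have $\log|\mathcal F_{\rm ind}|=O(nK)$, so Proposition 3.1(a) applies. The rule maximizing $\widehat T_m-(1-\lambda)R_m$ over $\mathcal F_{\rm ind}$ thus has utility at least $\max_{\mathcal F_{\rm ind}}U_\lambda-o(1)$. Optimizing (B.5) over $z$ and letting $\kappa\uparrow\tau/D$ gives the upper bound in (a) for $\tau>0$. For $\tau=0$, reject each hypothesis with probability $\lambda$. Since $U_\lambda^*\le\lambda\pi_\emptyset$, the regret is at most $\lambda(1-\lambda)$.

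If $\tau=\infty$, take $z=\kappa\chi/2$ with $\kappa$ arbitrarily large. Then $\epsilon(\mathcal F_{\rm ind})\to0$, and Proposition 3.1(b) gives sufficiency in (b).

**Step 3. A least favorable prior.** Suppose $\tau<\infty$. Fix $\kappa>\tau/D$ and $p\in(0,1)$, and now let $K=mn$. Draw $S_1,\ldots,S_K$ independently, including each study independently with probability $\kappa/\sqrt n$. Let $\pi$ put mass $p$ on $\emptyset$ and mass $(1-p)/K$ on each $S_a$. Write $\overline{\mathbb E}$ for the expectation including this draw.

Knowing the list, one can reject when $\max_a\Lambda_{S_a}(y_j)\le Kn$. By Markov's inequality, a replicable feature is missed with probability at most $1/n$. For a feature generated from $S_a$,
$$n^{-1/2}\log\Lambda_{S_a}(y_j)\to\kappa D>\tau=\lim n^{-1/2}\log(Kn)$$
in probability. So the average Bayes error vanishes. Using (B.3), the prior average of $U^*_\lambda$ tends to $\lambda p$, and $\overline{\mathbb E}T^{\rm or}_{q'}/m\to p$.

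Now consider any procedure. With probability at least $1-1/n$, the list index drawn for feature $j$ is drawn for no other feature. Replacing its set by an independent copy therefore changes the joint law by at most $1/n$ in total variation. After this replacement, $(\eta_j,y_j)$ is independent of the other vectors.

Average the decision for feature $j$ over those other vectors, and then over $j$. This gives a test $\bar\delta(y)\in[0,1]$ such that
$$\frac{\overline{\mathbb E}T}m=p\int\bar\delta\,dP_\emptyset+o(1),\qquad\frac{\overline{\mathbb E}V}m=(1-p)\int\bar\delta\,\bar\Lambda\,dP_\emptyset+o(1), \tag{B.6}$$
where
$$\bar\Lambda(y)=\prod_i\left[1+\frac\kappa{\sqrt n}\left\{\frac1{f(y_i)}-1\right\}\right].$$
Here we also used $\mathbb P(S_a=\emptyset)\to0$.

Under $P_\emptyset$, the variables $1/f(y_i)-1$ are independent and identically distributed with mean zero and variance $\chi^2$. Their maximum is $o_p(\sqrt n)$. Taylor expansion gives
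$$\log\bar\Lambda=\mu Z-\mu^2/2+o_p(1),\qquad\mu=\kappa\chi .$$

**Step 4. Lower bounds.** Choose $z$ with $\lambda\Phi(-z)=(1-\lambda)\Phi(z-\mu)$. This common value is $\varrho_\lambda(\mu)$. Choose $p$ with $\lambda p=(1-\lambda)(1-p)e^{\mu z-\mu^2/2}$. By (B.6), the average utility of any procedure is at most
$$\int\{\lambda p-(1-\lambda)(1-p)\bar\Lambda\}_+\,dP_\emptyset+o(1)\to\lambda p\Phi(z)-(1-\lambda)(1-p)\Phi(z-\mu).$$
Subtracting this from $\lambda p$ gives $\varrho_\lambda(\mu)$. Letting $\kappa\downarrow\tau/D$ completes (a).

For necessity in (b), pass to a subsequence with finite $\tau$ and choose $p<1-q$. Attaining oracle power would force $\int\bar\delta\,dP_\emptyset\to1$. The variables $\bar\Lambda$ have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Hence $\int\bar\delta\,\bar\Lambda\,dP_\emptyset\to1$. By (B.6), the average FDR is then at least $\overline{\mathbb E}V/m\to1-p>q$, a contradiction. ∎

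## Appendix C. Proof of lemmas

### C.1 Proof of Lemma A.1

By (C3), $(\theta_{ij})_j$ is a two-state chain. Let $p_i$ be its mean and $\rho_i$ its lag-one correlation. The population versions of the sample moments are
$$\mu_i=\gamma_ip_i,\qquad c_{ik}=\gamma_i^2p_i(1-p_i)\rho_i^k .$$
Thus $1+c_{i1}^2/(c_{i2}\mu_i^2)=1/p_i$, with $\mu_i\ge\gamma n^{-2}$ and $c_{i2}\ge\gamma^2n^{-4}$.

By (C2), the sample averages involved have variance $O(1/m_0)$. With probability $1-O(nm_0^{-1/2})$, all their errors are at most $m_0^{-1/4}$. Every $1/p_i$ is then estimated within $n^{O(1)}m_0^{-1/4}$.

The marginal density $g_i=1-p_i+p_if_i$ is non-increasing, and $\int g_i^2\le\Gamma$. With $b_0=\lceil m_0^{1/4}\rceil$ bins, the histogram's $L_1$ bias is at most $2\int_0^{1/b_0}g_i$ on the first bin and $g_i(1/b_0)/b_0$ on the rest. The total is at most $3(\Gamma/b_0)^{1/2}$. Its expected stochastic error is $O(b_0m_0^{-1/2})$. Hence $\mathbb E\|\widehat g_i-g_i\|_1=O(m_0^{-1/8})$.

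Finally, $f_i=1+(g_i-1)/p_i$. Taking the positive part and normalizing at most doubles the $L_1$ error. So $\Delta=O_p(n^{O(1)}m^{-1/8})=o_p(m^{-1/10})$. ∎

### C.2 Proof of Lemma B.1

The real part of $(\xi+\zeta)/(\xi-\zeta)$ is the Poisson kernel. Hence $\Omega$ is bounded and analytic, with $\Omega(0)=1$. Its boundary modulus is $1/n$ almost everywhere off $J$ and at most $n^{1/\sigma(J)}$ on $J$. Also $\sigma(J)\ge n^{-1/3}/4$.

For $|\zeta|=1$,
$$|1+(\zeta-1)x_i|^2=1+x_i(x_i-1)|\zeta-1|^2\le1+2|\zeta-1|^2/\gamma^2 .$$
So the product defining $h$ has modulus at most $\exp(n^{1/3}/\gamma^2)$ on $J$, and $|h|\le B_n$.

If $\theta_j$ has $W$ zeros, this product has mean $\zeta^W$ under the working densities. The mean value property gives $\int\Omega(\zeta)\zeta^W\,d\sigma=I(W=0)=\eta_j$. Restricting the integral to $J$ changes it by at most $1/n$. Passing to the true densities changes the mean of $h$ by at most $B_n\Delta$. ∎

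### C.3 Proof of Lemma B.2

Write $\mathcal H$ for entropy, $\mathcal I$ for mutual information, and $y_s^t=(y_s,\ldots,y_t)$. Let $L$ be the last regeneration time in $\{1,\ldots,w+1\}$, with $L=0$ if there is none.

For $t\ge1$, the event $\{L=t\}$ is independent of $(\theta_0,y_1^{t-1})$. Given this event, $(y_t^w,\theta_{w+1})$ is also independent of $(\theta_0,y_1^{t-1})$. Therefore
$$\mathcal H(\theta_0\mid y_1^w,\theta_{w+1})\ge\sum_{t=1}^{w+1}\mathbb P(L=t)\,\mathcal H(\theta_0\mid y_1^{t-1})\ge\mathbb P(L\ge1)\,\mathcal H(\theta_0\mid y_1^w).$$
It follows that
$$\mathcal I(\theta_0;\theta_{w+1}\mid y_1^w)\le(1-\varepsilon_0)^{w+1}n\log2. \tag{C.1}$$

Let $Y=y_{j-w}^{j+w}$ and $\theta_\pm=\theta_{j\pm(w+1)}$. By the Markov property and the chain rule,
$$
\begin{aligned}
\mathcal I(\eta_j;y_1^m\mid Y)&\le\mathcal I(\theta_j;\theta_-\mid Y)+\mathcal I(\theta_j;\theta_+\mid Y,\theta_-)\\
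&\le\mathcal I(\theta_j,y_j^{j+w};\theta_-\mid y_{j-w}^{j-1})+\mathcal I(\theta_j,y_{j-w}^{j},\theta_-;\theta_+\mid y_{j+1}^{j+w})\\
&=\mathcal I(\theta_j;\theta_-\mid y_{j-w}^{j-1})+\mathcal I(\theta_j;\theta_+\mid y_{j+1}^{j+w}).
\end{aligned}
$$
Both terms are bounded by (C.1). The inequalities of Pinsker and Jensen complete the proof. ∎

### C.4 Proof of Lemma B.3

Let $k=\lfloor n/d^2\rfloor\to\infty$ and $\mathcal W=\{0,1\}\cup\{ki^2:1\le i\le d\}$. For $w\in\mathcal W$, put
$$c_w=\prod_{w'\in\mathcal W\setminus\{w\}}(w'-w)^{-1}.$$
Up to a common sign, these are the divided-difference weights on $d+2$ points. So $\sum_wc_wP(w)=0$ for every polynomial $P$ of degree at most $d$.

We have $c_0>0>c_1$, and
$$\frac{|c_{ki^2}|}{c_0}=\frac{2\,(d!)^2}{(ki^2-1)(d-i)!\,(d+i)!}\le\frac2{ki^2-1}.$$
These ratios sum to $O(1/k)$. Since $\sum_wc_w=0$, also $|c_1|/c_0=1+O(1/k)$.

Normalize the positive and negative parts of $(c_w)$ to obtain two laws for the number $W$ of zeros. Place the zeros uniformly, and call the resulting distributions $Q_1$ and $Q_0$, respectively. They have the stated masses. For $t\le d$, the probability that $t$ specified coordinates all vanish is $\mathbb E\binom Wt/\binom nt$, which is the same under both laws. By inclusion–exclusion, their marginals on any $d$ coordinates agree. ∎
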